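# Run Time Guarantees for Support Vector Machine Decomposition Algorithms with Oblivious Working Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate certifying decomposition algorithms solve the support vector machine dual to accuracy $\varepsilon$ in $O(n\ln(1/\varepsilon)+L/\varepsilon)$ iterations, where $n$ is the number of samples and $L$ bounds the diagonal of the Gram matrix. They use the gradient to choose each working set. We ask what can be guaranteed when the working sets are chosen before the data are seen. For the algorithm that cycles through all pairs there is no iteration bound at all in terms of $n$, $L$ and $\varepsilon$. With the lexicographic order, six points in the plane can keep the criterion gap above $0.3$ for any prescribed number of iterations, and for large even $n$ no other order of the pairs has a bound either. More generally, every fixed sequence of working sets of size at most $\sqrt n$ admits a run that makes no progress for $2^{\Omega(n^{1/4})}$ iterations. In contrast, independent random pairs reach expected accuracy $\varepsilon$ in $128(n+L)/\varepsilon$ iterations for arbitrary sample weights. When $1\le L\le n$ and $1/n\le\varepsilon<2^{-15}$ this is optimal, up to a constant, among all oblivious choices of pairs. Finally, if steps with a small gradient difference are skipped, then a fixed sequence of $O(n)$ pairs suffices for fixed $L$ and $\varepsilon$.

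**Keywords:** support vector machines, decomposition algorithms, cyclic and random working sets, lower bounds

## 1. Introduction

A decomposition algorithm trains a support vector machine (SVM) by repeatedly solving the dual quadratic programming (QP) problem over a small *working set* of variables. Building on Hush and Scovel (2003) and List and Simon (2005), Hush et al. (2006) gave such algorithms with a guarantee that is uniform over data sets. For the standard classification problem they reach accuracy $\varepsilon$ in $O(n\ln(1/\varepsilon)+L/\varepsilon)$ iterations. Here $L=K/2\lambda$, where $K$ bounds the kernel and $\lambda$ is the regularization parameter. Their algorithms scan the whole gradient for a *rate certifying pair*, and they remark that the gradient seems indispensable for choosing working sets. In this paper we ask whether it is. Can the working sets be written down in advance without losing the guarantee?

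For the SVM without an offset they can. The dual is then constrained only by a box, and cyclic coordinate optimization has a polynomial bound that is uniform over data sets (Hong et al., 2017). Random coordinates give a better bound (Shalev-Shwartz and Zhang, 2013). For unconstrained quadratics Sun and Ye (2021) prove a polynomial gap between the two orders. Gladin and Ibodova (2026) give instance dependent rates for the cyclic order and leave coupled constraints open.

The offset adds an equality constraint, so at least two variables must move together, and less is known. Lucidi et al. (2007) prove asymptotic convergence for a cyclic method with a proximal term. The *almost cyclic* method of Cristofari (2019) has iteration bounds, most recently those of Lee and Yun (2026). However, it inspects the iterate to find a variable that is away from its bounds, and it assumes that there always is one. Necoara and Patrascu (2014) analyze uniformly random pairs, and for the standard problem their argument gives $O(n^2\ln(1/\varepsilon)+nL/\varepsilon)$ iterations. (Their Theorem 1 states only the second term, but its proof then needs the gap to be $O(L/n)$.) We know of no earlier result that decides whether cycling through the pairs has a uniform bound.

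We show that it does not, and that no fixed sequence of small working sets has a polynomial bound valid for all runs. The reason is as follows. Progress requires a variable with room to increase to share a working set with a suitable variable that has room to decrease. When two samples nearly coincide, an exact step can pass all of the room from one to the other while hardly changing the criterion. The useful pair can therefore keep moving out of the way of the schedule. We then analyze two ways to prevent this. One is to draw the pairs at random, for which we determine the optimal iteration count. The other is to skip steps with a small gradient difference.

Section 2 states the results, Section 3 compares them with the bounds for rate certifying algorithms, and Section 4 summarizes. All proofs are in Section 5.

## 2. Definitions, Algorithms, and Main Theorems

We use the notation of Hush et al. (2006). The data are $(x_i,y_i)$, $i=1,\dots,n$, with labels $y_i=\pm1$ and weights $u_i>0$ that sum to one. The *L1–SVM* has $u_i=1/n$. For a kernel $k$ with $k(x_i,x_i)\le K$ let $Q_{ij}=k(x_i,x_j)/2\lambda$ and $L=K/2\lambda$. Let $l_i=0$ if $y_i=1$ and $l_i=u_i$ otherwise. The *canonical dual* QP problem is to maximize

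$$R(\alpha)=(\alpha-l)\cdot y-\tfrac12(\alpha-l)\cdot Q(\alpha-l)$$

subject to $0\le\alpha_i\le u_i$ and $1\cdot\alpha=1\cdot l$. We write $g(\alpha)=y-Q(\alpha-l)$ for the gradient, $R^*$ for the optimal value, and $\Delta(\alpha)=R^*-R(\alpha)$ for the *gap*. Every feasible point satisfies

$$R(\alpha)\le(\alpha-l)\cdot y=\|\alpha-l\|_1\le1. \tag{1}$$

A feasible point is *admissible* if $R(\alpha)\ge0$. The standard starting point $\alpha^0=l$ is admissible. A pair $(j,k)$ is *certifying* if $\alpha_j<u_j$, $\alpha_k>0$ and $g_j>g_k$. A point solves the QP restricted to a working set exactly when that set contains no certifying pair (Keerthi et al., 2001).

**Definition 1** *A* schedule *is a sequence of working sets $(W^m)_{m\ge0}$, possibly random, that may depend on $n,u,K,\lambda,\varepsilon$ but not otherwise on the data. It is* fixed *if it is not random. It is* cyclic *if it repeats one linear order of all $\binom n2$ pairs.*

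**Procedure 1** The oblivious decomposition algorithm with threshold θ ≥ 0.

```
1: for m = 0, 1, 2, ... do
2:    if (max − min of g_i(α^m) over i in W^m) ≥ θ then
3:       α^(m+1) ← a solution of the QP restricted to W^m at α^m
4:    else
5:       α^(m+1) ← α^m
6:    end if
7: end for
```

Until Section 2.3 we take $\theta=0$. Procedure 1 is then the model algorithm of Hush et al. (2006) with its working sets supplied by a schedule. As in that model, a *run* may take any solution of a restricted QP. A run is *lazy* if it does not move when the current point is already a solution.

### 2.1 Fixed Schedules

The most familiar cyclic schedule is the *lexicographic* one, $\{1,2\},\{1,3\},\dots,\{1,n\},\{2,3\},\dots$.

**Theorem 2** *Fix $K,\lambda>0$ and consider the L1–SVM with the linear kernel on $\mathbb R^2$. Let $M$ be any positive integer.*

1. *Let $n$ be a multiple of $6$. There is a data set for which the lazy run of the lexicographic schedule from $\alpha^0=l$ has $\Delta(\alpha^M)>0.3$. For $n=6$ each of the first $M$ restricted QPs has a unique solution.*
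2. *There is an absolute constant $n_0$ with the following property. For every even $n\ge n_0$ and every cyclic schedule there are a data set and an admissible $\alpha^0$ for which the first $M$ restricted QPs have unique solutions and $\Delta(\alpha^M)>1.8/n$.*

*For fixed $n,K,\lambda$ the data are rational numbers with $O(\log M)$ bits.*

Thus no function of $(n,K,\lambda,\varepsilon)$ bounds the number of iterations, and for six samples this number is already exponential in the length of the input. The next theorem allows arbitrary sequences and much larger working sets.

**Theorem 3** *Fix $K,\lambda>0$ and let $n$ be even and sufficiently large. For every fixed schedule with $|W^m|\le\sqrt n$ there are an L1–SVM instance, an admissible $\alpha^0$ and a run such that*

$$\Delta(\alpha^m)=\Delta(\alpha^0)>1/n\qquad\text{for all } m\le 2^{n^{1/4}/10}.$$

This run uses the freedom to choose among the solutions of a restricted QP. The bounds for rate certifying algorithms hold for all such choices. Each iterate of the run is a vertex of the box, so an arbitrarily small error in the linear term of the restricted QP can make it the unique solution. Corollary 6 shows that the freedom cannot be removed for data of polynomial length.

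### 2.2 Random Schedules

In this section the choice among solutions of a restricted QP may not depend on future working sets.

**Theorem 4** *Let $W^m=\{j_m,k_m\}$, where all indices are drawn independently with probabilities $p_i=(u_i+1/n)/2$. For any weights $u$, any admissible $\alpha^0$ and all $m\ge1$,*

$$\mathbb E\,\Delta(\alpha^m)\le\frac{128\,(n+L)}{m}.$$

The proofs of Hush et al. (2006) and Necoara and Patrascu (2014) split a good direction into at most $n-1$ pairs, and a random pair is rarely one of these. We instead spread the direction over all pairs in product form. This is effective when the direction is long, and (1) guarantees that there is a long one. No other schedule of pairs improves the term $n/m$.

**Theorem 5** *Let $L\ge1$ and $n\le m\le n^2/36$. For every schedule of pairs there is an L1–SVM instance for which the lazy run from $\alpha^0=l$ has $\mathbb E\,\Delta(\alpha^m)\ge2^{-15}n/m$.*

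The standard union bound argument gives the following consequence of Theorem 4.

**Corollary 6** *Fix a deterministic rule for choosing among solutions of a restricted QP, and a family of at most $2^B$ L1–SVM instances with $n$ samples and admissible starting points. Some fixed schedule of $(B+1)\lceil256(n+L)/\varepsilon\rceil$ pairs reaches accuracy $\varepsilon$ on the whole family.*

### 2.3 Skipping Small Violations

Restricting steps to pairs whose violation exceeds a tolerance is an established device. Keerthi and Gilbert (2002) use it to prove finite termination. It also restores a uniform guarantee for fixed schedules, including very sparse ones. Call a list of pairs *$\delta$–joined* if any two disjoint sets of more than $\delta n$ indices are joined by a pair in the list. The list of all pairs has this property for every $\delta\ge0$. Expansion is used in a similar way in the approximate halvers of Ajtai et al. (1983).

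**Theorem 7** *Consider the L1–SVM. Let $0<\varepsilon<1$, $\theta=\varepsilon/4$ and $\delta=\varepsilon/(16(1+\sqrt{2L}))$. If the schedule repeats a $\delta$–joined list, then every run from an admissible point reaches accuracy $\varepsilon$ within*

$$\left\lceil\frac{64(1+L)}{\varepsilon}\ln\frac2\varepsilon\right\rceil$$

*sweeps through the list. There is a $\delta$–joined list of $\lceil n/\delta^2\rceil$ pairs.*

## 3. Operational Analysis of Oblivious Algorithms

Following Hush et al. (2006), an *operational* bound records the dependence on $n$ when $L$ and $\varepsilon$ are held fixed.

**Example 1** For the L1–SVM the iteration counts are as follows.

| Working sets | Generic bound | Operational bound |
|---|---|---|
| Rate certifying pairs (Hush et al., 2006) | $O(n\ln(1/\varepsilon)+L/\varepsilon)$ | $O(n)$ |
| Lexicographic cycle | none exists | none for $\varepsilon\le0.3$ |
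| Random pairs (expected gap) | $128(n+L)/\varepsilon$ | $O(n)$ |
| Sparse fixed list with threshold | $O(n(1+L)^2\varepsilon^{-3}\ln(2/\varepsilon))$ | $O(n)$ |

Any algorithm that starts at $l$ and uses pairs needs $n(R^*-\varepsilon)/2$ iterations (Hush et al., 2006, Theorem 12), so the three operational bounds have the optimal order. For $1\le L\le n$ and $1/n\le\varepsilon<2^{-15}$, Theorems 4 and 5 show that the best schedule of pairs needs $\Theta(n/\varepsilon)$ iterations. Choosing pairs without the gradient therefore raises the coefficient of $n$ from $O(\ln(1/\varepsilon))$ to $\Theta(1/\varepsilon)$.

**Example 2** In density level detection each class has its own weight. If the smaller class has $n_1$ samples, the bound of Hush et al. (2006) is $O(n\ln(1/\varepsilon)+(n/n_1)^2L/\varepsilon)$. This is quadratic in $n$ when only the larger class grows. The bound of Theorem 4 does not depend on the weights and remains linear.

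## 4. Summary

The gradient is not needed to choose working sets. Random pairs achieve an $O(n)$ operational bound, and so does a fixed list of pairs if small violations are skipped. With neither randomness nor a threshold the guarantee is lost. Cyclic schedules have no uniform bound, and every fixed schedule of small working sets admits superpolynomial runs.

We do not know whether the exponent $1/4$ in Theorem 3 can be raised to $1$, or whether that theorem holds with a constant gap or from $\alpha^0=l$. We also leave open whether some fixed schedule that is not cyclic has a polynomial bound for lazy runs on all real data.

## 5. Proofs

The instances in Theorems 2 and 3 come from the following lemma.

**Lemma 8** *Consider the L1–SVM with $n/2$ samples of each label and the linear kernel. Let $x_i=\kappa y_iz_i$, where $\|z_i\|\le2$ and $\kappa$ is a rational number with $0<\kappa^2\le\min(K/4,\lambda/40)$. Define the* slack *$\rho_i=1-ny_i(\alpha_i-l_i)$, the vector $\Psi=\sum_i(1-\rho_i)z_i$, and the* score *$z_i\cdot\Psi$ of sample $i$.*

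1. *A point is feasible exactly when $\rho\in[0,1]^n$ and both classes have the same total slack $S$. It is then admissible and $\Delta(\alpha)\ge1.9S/n$.*
2. *A step on a pair with opposite labels* cancels *slack: it subtracts $\min(\rho_j,\rho_k)$ from both.*
3. *A step on a pair with equal labels moves slack to the member with the larger score, until the scores agree or a bound is reached. The solution is unique if $z_j\ne z_k$.*

**Proof** The description of feasibility is a change of variables. With $\gamma=\kappa^2/(2\lambda n)$ we have

$$nR=\sum_i(1-\rho_i)-\frac\gamma2\|\Psi\|^2,\qquad \frac{\partial(nR)}{\partial\rho_i}=-1+\gamma\,z_i\cdot\Psi .$$

Since $\|\Psi\|\le2n$, every partial derivative is at most $-0.95$. Comparison with the feasible points $\rho=1$ and $\rho=0$ gives part 1. On a pair with opposite labels the two slacks change by equal amounts, which gives part 2. On a pair with equal labels their sum is fixed, and the derivative for a transfer from $k$ to $j$ is $\gamma(z_j-z_k)\cdot\Psi$. It decreases strictly during the transfer if $z_j\neq z_k$, which gives part 3. ■

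**Proof [Proof of Theorem 2]** We may assume $M\ge n$. Put $\zeta=1/(100M)$, $\eta=\zeta/(400M)$ and $I=[\zeta-15\eta,\zeta+15\eta]$.

*The data.* We use four kinds of samples.

- There are four or six *sites*, numbered from $1$. Odd sites are negative and even sites are positive. Let $\omega\in\{3,5\}$ be the number of sites minus one. Each site has an *on rank* $r_i$ and an *off rank* $r_i'$, specified below. Each ranking numbers the sites of one label by $1,2$ or by $1,2,3$. We set
$$z_i=(0,1)+\eta v_i,\qquad v_i=(r_i-r_i',\ \zeta r_i/\omega).$$
- The *relay* $c$ is negative and has $z_c=(-1,1)$.
- The *anchor* $0$ is positive and has $z_0=(1-\zeta,0)$.
- Any further samples are *pads*. They have $z_i=0$, and half of them have each label.

When the anchor and pads have no slack,

$$|\Psi_1-(\rho_c-\zeta)|\le12\eta,\qquad |\Psi_2-\omega-2(1-S)|\le\eta. \tag{2}$$

In that situation three rules hold.

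**(a)** *A step on the relay and a negative site moves slack to the relay while $\rho_c$ is below $I$, and away from it while $\rho_c$ is above $I$. It never takes $\rho_c$ out of $I$.* Indeed $|\Psi_1|\le1$ and $0\le\Psi_2\le8$, so $|v_j\cdot\Psi|\le3$. The score difference $(z_c-z_j)\cdot\Psi=-\Psi_1-\eta v_j\cdot\Psi$ is therefore within $15\eta$ of $\zeta-\rho_c$.

**(b)** *Suppose $0.98\le S\le1$. If $\rho_c\in I$, a step on two sites with equal labels moves as much slack as possible to the one with the higher on rank. If $\rho_c\le\zeta/12$, the same holds with off ranks.* By (2), $\Psi$ differs from $(0,\omega)$ in the first case, and from $(-\zeta,\omega)$ in the second, by at most $\zeta/8$ in the first coordinate and $0.05$ in the second. Now $v_i\cdot(0,\omega)=\zeta r_i$ and $v_i\cdot(-\zeta,\omega)=\zeta r_i'$. Hence $v_i\cdot\Psi$ is within $0.3\zeta$ of $\zeta$ times the relevant rank throughout the transfer.

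**(c)** *If $0.98\le S\le1$ and $\rho_c\le2\zeta$, the anchor and pads receive no slack.* Their scores are below $1$, while those of the sites and the relay exceed $2$.

*Part 1.* Use four sites and no pads. Writing $\succ$ for "has a higher rank than", take

$$\text{on: } 1\succ3,\ 4\succ2,\qquad\text{off: } 3\succ1,\ 2\succ4. \tag{3}$$

Order the samples as $0,1,2,3,4,c$ and replace each by a block of $s=n/6$ consecutive copies. Let $\rho_i$ now denote the average slack in block $i$, and divide $\Psi$ and $S$ by $s$. Then (2) and rules (a)–(c) hold unchanged. Lazy steps within a block do nothing. The *row* of a copy consists of the pairs in which it is the smaller index, so in its row a copy meets the later blocks in order.

Initially every slack is $1$. In the rows of block $0$, each copy cancels with one copy from block $1$. It gains nothing from blocks $2$ and $4$, because $\Psi$ is then a positive multiple of $z_0+z_1$ and

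$$z_0\cdot(z_0+z_1)\le1-\zeta<1-\eta\le z_i\cdot(z_0+z_1),\qquad i=2,4.$$

Each row of block $1$ begins with $\rho_c\ge1/s$. Thus $\Psi_1>0$ and $(v_1-v_3)\cdot\Psi>0$. The copy takes one unit of slack from block $3$, cancels it with block $4$, and refills from the relay block. By (a), the last copy leaves $\rho_c\in I$. We have reached the following state, with $S=1$.

$(*)$ The rows of block $1$ have just ended, only blocks $1$, $2$ and $c$ hold slack, and $\rho_c\in I$.

As long as $S\ge0.98$, the rows of block $0$ do nothing by (c), and the run continues as follows.

1. Rows of block $2$. Block $3$ has no slack. Each copy passes all its slack to block $4$ and meets the relay block with none.
2. Rows of block $3$. Each copy meets block $4$ with no slack. It may then take some from the relay block, but $\rho_c$ stays in $I$.
3. Rows of block $4$. The slack of the relay block is cancelled, and $S$ falls by at most $2\zeta$. The off ranks now apply.
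4. Rows of block $1$. Block $2$ has no slack. Each copy passes all its slack to block $3$ before it meets block $4$.
5. Rows of block $2$. Each copy meets block $3$ with no slack and then fills from block $4$, which ends with none. The relay block has none.
6. Rows of block $3$. Nothing is cancelled with block $4$, and by (a) $\rho_c$ is brought into $I$. The on ranks now apply. The rows of block $4$ do nothing.
7. Rows of block $1$. Each copy meets block $2$ with no slack and then fills from block $3$, which ends with none. Block $4$ has none, and $\rho_c$ stays in $I$.

This returns the run to $(*)$. Hence $S\ge1-2\zeta M=0.98$ after $M$ iterations, and Lemma 8 gives $\Delta\ge1.9\cdot0.98/6>0.3$. For $s=1$ the vectors $z_i$ are distinct, so all solutions are unique.

*Part 2.* We use the canonical ordering theorem of Leeb, a consequence of Ramsey's theorem (see Gerbner et al., 2023). It states that for every $q$ and all sufficiently large $n$, every linear order of the pairs of an $n$–set has a $q$–subset with the following property. The subset can be numbered so that its pairs $i<j$ are ordered lexicographically by one of the keys $(i,j)$, $(j,i)$, $(i,-j)$, $(j,-i)$. Reversing the numbering turns the last key into $(-i,j)$. We take $q=7$ and place the sites and the relay in this subset. One other index is the anchor and the rest are pads.

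Consider an automaton whose state consists of an *occupied* negative site, an *occupied* positive site, and a flag. It reads pairs and reacts as follows.

- The relay with the occupied negative site sets the flag *on*.
- The relay with the occupied positive site sets the flag *off*.
- When an occupied site is paired with a site of the same label, the one that ranks higher under the current flag becomes the occupied site.

For each key we list the order of the pairs, the ranks, and the events in successive sweeps from the state $(1,4,\text{off})$. The event $i\to j$ is a change of occupied site.

- **Key $(i,j)$.** The order is 12 13 14 1c 23 24 2c 34 3c 4c, with ranks (3).
  - Sweep 1: $1\to3$, $4\to2$, off, on.
  - Sweep 2: $3\to1$, on, $2\to4$, off.
- **Key $(j,i)$.** The order is 12 13 23 14 24 34 1c 2c 3c 4c, with ranks (3).
  - Sweep 1: $1\to3$, $4\to2$, off, on.
  - Sweep 2: $3\to1$, $2\to4$, on, off.
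- **Key $(i,-j)$.** The order is 1c 16 15 14 13 12 2c 26 25 24 23 3c 36 35 34 4c 46 45 5c 56 6c. The on ranks are $5\succ3\succ1$, $2\succ4\succ6$, and the off ranks are $1\succ3\succ5$, $4\succ6\succ2$.
  - Sweep 1: on, $1\to5$, $4\to2$, on.
  - Sweep 2: off, $2\to6$, $5\to3$, $6\to4$.
  - Sweep 3: $3\to1$, off.
- **Key $(-i,j)$.** Here the relay is placed between sites $3$ and $4$. The order is 56 45 46 c4 c5 c6 3c 34 35 36 23 2c 24 25 26 12 13 1c 14 15 16. The on ranks are $5\succ3\succ1$, $2\succ4\succ6$, and the off ranks are $3\succ1\succ5$, $6\succ4\succ2$.
  - Sweep 1: $4\to6$, off, $1\to3$.
  - Sweep 2: off, on, $3\to5$, $6\to2$.
  - Sweep 3: on, off, $2\to4$, $5\to1$.

In each case the automaton returns to $(1,4,\text{off})$ without reading a pair whose members are both occupied.

Start the algorithm with slack $1$ on sites $1$ and $4$ and none elsewhere. Call slack *stray* if it lies on an unoccupied negative site, or on the relay while the flag is off. We claim that after $t\le M$ iterations:

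- the anchor and pads have no slack, and $1-2\zeta t\le S\le1$;
- all slack of the positive class is on the occupied positive site;
- the stray slack totals at most $30\eta t$, which is less than $\zeta/12$;
- if the flag is on, then $\rho_c\in I$.

Assume this and consider the next pair. If it includes the anchor or a pad, nothing happens, by (c) and Lemma 8. If it consists of two sites with equal labels, then by (b) all their slack goes to the higher ranked one, where it fits because $S\le1$. This follows the automaton and creates no stray slack. Two sites with opposite labels are not both occupied, so the only negative slack they can cancel is stray.

It remains to consider pairs with the relay. The occupied positive site cancels all of the relay's slack, which is at most $2\zeta$, and an unoccupied positive site does nothing. The occupied negative site has slack above $1/2$, so by (a) it brings $\rho_c$ into $I$. An unoccupied negative site only rearranges stray slack if the flag is off. If the flag is on, it leaves $\rho_c$ in $I$ and so gains at most $30\eta$.

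This proves the claim, and Lemma 8 gives $\Delta(\alpha^M)\ge1.9\cdot0.98/n>1.8/n$. The only identical samples are pads, which have no slack to exchange, so all solutions are unique. The bound on the number of bits follows from the definitions of $\zeta$ and $\eta$. ■

Theorem 3 rests on a game. We are given $N$ sites with labels $\pm1$ and subsets $e_1,\dots,e_T$ of the sites. There are two particles, one on a site of each label. Step $t$ leads from time $t-1$ to time $t$. It is a *collision* if both particles lie in $e_t$ at time $t-1$. Otherwise a particle in $e_t$ may move to another site of its label in $e_t$. A play is *safe* if it has no collision.

**Lemma 9** *Let $N$ be sufficiently large, $q=\lfloor N^{1/4}/8\rfloor$ and $T=2^q$. For any sets $e_1,\dots,e_T$ of size at most $2\sqrt N$ there are a labelling and a safe play from time $0$ to time $T$.*

**Proof** Put $\nu=N/(2q+2)$ and $h=\nu/(8q)$. Then $h\ge N/(32q^2)\ge2\sqrt N\ge|e_t|$. Give each site an independent uniformly random *type*, consisting of a label and a *level* in $\{0,\dots,q\}$. The sites of level $i+1$ will be used to join two plays of length $2^i$. We first define two processes.

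*Spreading.* Fix a site $j$ and a time $s$. Call the label of $j$ white and the other label black. Let $P_s=U_s=\{j\}$. For $\tau>s$ let $P_\tau=P_{\tau-1}\cup e_\tau$ if $e_\tau$ meets $U_{\tau-1}$, and let $P_\tau=P_{\tau-1}$ otherwise. Let $U_\tau$ consist of $j$ and the white sites of level $0$ in $P_\tau$. A particle at $j$ at time $s$ can reach any site of $U_\tau$ at time $\tau$. It can do so within the sets $U$, using only moves that end at level $0$.

*Marking.* Fix in addition a level $i<q$, a time $s'\ge s$ and a black site $k\notin P_{s'}$. Put $t=\min(s'+2^i,T)$. Suppose there is a safe play from time $s'$ to time $t$ that starts at $k$ and a site of $U_{s'}$, and whose moves all end at levels at most $i$. Let $\Gamma$ be the first such play in a fixed enumeration.

For $s\le\tau<s'$ put $F_\tau=U_\tau$ and $G_\tau=\{k\}$. For $s'\le\tau\le t$ let $F_\tau$ and $G_\tau$ be the singletons holding the white and black positions of $\Gamma$. For $\tau>t$ put $F_\tau=F_t$. Since $k\notin P_{s'}$ and $\Gamma$ is safe,

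$$\text{no } e_\tau \text{ with } s<\tau\le t \text{ meets both } F_{\tau-1} \text{ and } G_{\tau-1}. \tag{4}$$

Let $D$ be the set of sites of level $i+1$ in $P_{s'}\setminus\{j\}$. A step $\tau\in(s,t]$ is a *contact* for $v\in D$ if $e_\tau$ contains $v$ and meets $F_{\tau-1}\cup G_{\tau-1}$. The step at which $v$ entered $P$ is a contact, so $v$ has a last contact $\tau_v$.

Now go through the steps $\tau=s+1,\dots,T$ in order. If $e_\tau$ meets $F_{\tau-1}$ or contains a white site marked at an earlier step, then *mark* every $v\in D\cap e_\tau$ with $\tau_v\le\tau$.

*Balance.* In spreading, a site enters $P$ before its type is inspected. The types of the entering sites, in order of entry with ties broken by index, are therefore an initial segment of an independent uniform sequence.

For marking, condition on all levels, on the labels of $j$ and $k$, and on the labels of all sites not of level $i+1$. This determines $P$, $U$, $\Gamma$, $D$ and all $\tau_v$, and leaves the labels in $D$ independent and uniform. A site is marked before its label is inspected. So the labels in order of marking are also an initial segment of an independent uniform sequence.

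Consider the count of one type in a spreading prefix, which has mean at most $\nu$, or the count of one label in a marking prefix of length at most $4\nu$. By the Chernoff and Hoeffding bounds, it deviates from its mean by more than $h$ with probability at most $2e^{-h^2/3\nu}$. Over all choices of the parameters there are at most $N^44^q$ such counts, and

$$\frac{h^2}{3\nu}\ge\frac N{768q^3}\ge5q.$$

Since $2N^44^qe^{-5q}\to0$, we can fix the types so that both labels occur and the following hold.

- **(B1)** In every set $P_\tau\setminus\{j\}$, each type occurs at most $2\nu$ times and the counts of any two types differ by at most $2h$. In particular $|D|\le4\nu$.
- **(B2)** At every time in every marking process, the numbers of marked white and marked black sites differ by at most $2h$.

*Induction.* A *star* consists of a site, its *center*, and a set of *leaves* that share one type and have the label opposite to the center. Put $b_i=(6i+2)h$. We prove the following for $i=0,\dots,q$.

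$(H_i)$ *For every time $s$ and every star with at least $b_i$ leaves, there is a safe play from time $s$ to time $\min(s+2^i,T)$ that starts at the center and a leaf, and whose moves all end at levels at most $i$.*

For $i=0$ choose a leaf outside $e_{s+1}$ and do not move.

Assume $(H_i)$, and take a star with center $j$ and at least $b_{i+1}$ leaves. Spread from $(j,s)$. Let $s'\le T$ be the last time at which some leaf is outside $P_{s'}$, and let $k$ be such a leaf. If $s'=T$, it is safe for the particles to rest at $j$ and $k$. Otherwise $P_{s'}$ contains all but at most $h$ leaves. By (B1), $P_{s'}\setminus\{j\}$ then contains at least $b_{i+1}-3h$ sites of every type. So $(H_i)$ applies at time $s'$ to the star with center $k$ and leaves $U_{s'}\setminus\{j\}$. Hence $\Gamma$ exists and the marking process is defined.

If some black site of $D$ is unmarked at time $t$, let $t'\in[t,T]$ be the last time at which this is so, and let $k'$ be a black site of $D$ unmarked at time $t'$. The last contact of $k'$ did not mark it, so that step meets $G$. The black particle follows $G$ until that step, moves to $k'$, and rests. If instead all black sites of $D$ are marked at time $t$, put $t'=t$. The black particle then follows $G$, and we let $k'$ be its position at time $t$.

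The white particle can follow the sets $F$ until time $t'$. By induction on the time of marking, it can alternatively reach any white site marked by time $t'$ and rest there. On each of these routes it is always in $F$ or on a marked white site.

None of these routes collides with the black particle at a step $\tau\le t'$. Suppose first that the black particle is still following $G$, so that $\tau\le t$. A collision with a white particle in $F_{\tau-1}$ contradicts (4). A collision with a white particle on an already marked site $v$ would be a contact for $v$ after $\tau_v$. Suppose next that the black particle rests at $k'\in D$. Then $\tau>\tau_{k'}$, and a collision would mark $k'$.

If $t'=T$ we are done. Otherwise at most $h$ black sites of $D$ are unmarked at time $t'$, so at least $b_{i+1}-4h$ are marked. By (B2) at least $b_{i+1}-6h=b_i$ white sites are marked. They are the leaves of a star with center $k'$, and each of them can be reached safely at time $t'$. Apply $(H_i)$ to this star and concatenate the plays. Since $t'\ge s+2^i$, this proves $(H_{i+1})$.

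Finally, some type occurs at least $\nu=8qh\ge b_q$ times. Together with a center of the opposite label these sites form a star, and $(H_q)$ with $s=0$ gives the lemma. ■

**Proof [Proof of Theorem 3]** Let $N=n/2$ of the indices be sites, and let $e_{m+1}$ be the set of sites in $W^m$. Lemma 9 gives labels and a safe play of length $T$, and $T\ge2^{n^{1/4}/10}$ for large $n$. Label the other indices so that the classes have equal size. Apply Lemma 8 with $z_i=(1,0)$ for the sites and $z_i=0$ otherwise.

Represent a position of the game by slack $1$ on the two occupied sites and none elsewhere. All these points are admissible, and they have the same gap, which is at least $1.9/n$. At such a point the sites have score $N-2$ and the other samples have score $0$. By Lemma 8 the only certifying pair therefore consists of the two occupied sites.

Along the safe play, $W^m$ never contains this pair. So the current point solves the restricted QP. The next position of the play has the same criterion value and differs only inside $W^m$, so it is also a solution. The play is therefore a run. ■

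**Proof [Proof of Theorem 4]** Let $\alpha$ be admissible, with gradient $g$ and gap $\Delta\in(0,R^*]$. Let $\alpha^*$ be optimal and put

$$\alpha'=\alpha^*-\frac{\Delta}{2R^*}(\alpha^*-l).$$

This point is feasible. Concavity and $R(l)=0$ give $R(\alpha')\ge R^*-\Delta/2$, and (1) gives $\|\alpha^*-\alpha'\|_1\ge\Delta/2$. Hence some $\beta\in\{\alpha^*,\alpha'\}$ has $\|\beta-\alpha\|_1\ge\Delta/4$. Let $d=\beta-\alpha$, with positive and negative parts $d^+$ and $d^-$. By concavity and $1\cdot d=0$,

$$g\cdot d\ge\Delta/2,\qquad \mu:=\sum_jd_j^+=\sum_kd_k^-\ge\Delta/8.$$

When $(j,k)$ is drawn, consider transferring the amount

$$t_{jk}=\frac{c\,d_j^+d_k^-}{p_jp_k},\qquad c=\frac{\Delta}{32\mu(n+L)}\le\frac1{4n},$$

from $\alpha_k$ to $\alpha_j$. Since $|d_i|\le u_i\le2p_i$ and $p_i\ge1/(2n)$, we have $t_{jk}\le\min(d_j^+,d_k^-)$, so the transfer is feasible. Since $Q_{jj}+Q_{kk}-2Q_{jk}\le4L$, it improves $R$ by at least $t_{jk}(g_j-g_k)-2Lt_{jk}^2$. The exact step does at least as well. The expected improvement is therefore at least

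$$c\mu\,g\cdot d-2Lc^2\sum_j\frac{(d_j^+)^2}{p_j}\sum_k\frac{(d_k^-)^2}{p_k}\ \ge\ \frac{c\mu\Delta}2-8Lc^2\mu^2\ \ge\ \frac{\Delta^2}{C},$$

where $C=128(n+L)$. All iterates are admissible. By Jensen's inequality $E_m=\mathbb E\,\Delta(\alpha^m)$ satisfies $E_{m+1}\le E_m-E_m^2/C$. Thus $1/E_{m+1}\ge1/E_m+1/C$ whenever $E_{m+1}>0$, and so $E_m\le C/m$. ■

**Proof [Proof of Theorem 5]** Let $r=\lfloor n^2/(36m)\rfloor$, so that $1\le r\le n/36$. Take $n_-=\lfloor n/3\rfloor$ negative samples at $x=0$. Of the positive samples, $n_--r$ are at $x=1$, $r$ are at $x=2$, $r$ are at $x=3$, and the rest are at $x=4$. Scale the linear kernel so that $Q_{ij}=x_ix_j/16\le L$.

Put $\psi=\frac1{16}\sum_{y_i=1}\alpha_ix_i$, which is at most $1/12$. A negative sample has $g_i=-1$ and a positive sample has $g_i=1-x_i\psi\ge2/3$. Moreover $\psi>0$ whenever some positive sample has $\alpha_i>0$. So a lazy step moves as much as possible from a negative to a positive sample, or between positive samples from the larger to the smaller $x$, and does nothing else. All components remain in $\{0,1/n\}$.

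The point $\alpha^*$ that equals $1/n$ where $x_i\in\{1,2\}$ and $0$ elsewhere has no certifying pair, and it has $\psi^*\ge1/64$. With $b=1-2.5\psi^*$, concavity gives

$$\Delta(\alpha)\ge g(\alpha^*)\cdot(\alpha^*-\alpha)=\sum_i|g_i(\alpha^*)-b|\,|\alpha_i^*-\alpha_i|\ge\frac{\|\alpha^*-\alpha\|_1}{128}. \tag{5}$$

Now assign the values $x_i$ at random. Choose $r$ disjoint couples of positive indices uniformly. In each couple a fair coin decides which member gets $2$ and which gets $3$. The values $1$ and $4$ are assigned independently of the coins.

Condition on the schedule. Call a couple *spoiled* if, in one of the first $m$ iterations, one of its members is paired with a member of any couple, including its own. A given pair lies in the union of the couples with probability at most $(3r/n)^2$, and it spoils at most two couples. The expected number of unspoiled couples is thus at least

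$$r-\frac{18mr^2}{n^2}\ge\frac r2\ge\frac{n^2}{144m}.$$

Reversing the coin of an unspoiled couple changes no comparison made by the run, so it does not change $\alpha^m$. Each member of such a couple therefore has $\alpha_i^m\ne\alpha_i^*$ with probability $1/2$. By (5) the gap, averaged over the assignment and the schedule, is at least $n/(128\cdot144\,m)\ge2^{-15}n/m$. Some assignment attains at least this average. ■

**Proof [Proof of Corollary 6]** By Theorem 4 and Markov's inequality, $\lceil256(n+L)/\varepsilon\rceil$ uniformly random pairs reach accuracy $\varepsilon$ from any admissible point with probability at least $1/2$. The gap never increases. So $B+1$ independent blocks of this length fail on a given instance with probability at most $2^{-B-1}$, and a union bound finishes the proof. ■

**Proof [Proof of Theorem 7]** Let $\alpha$ be the point at the start of a sweep and let $g=g(\alpha)$. Admissibility and (1) give $(\alpha-l)\cdot Q(\alpha-l)\le2$. By the Cauchy–Schwarz inequality, $|g_i|\le H:=1+\sqrt{2L}$.

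Let $\mu$ be the total amount transferred during the sweep and $\mu_i$ the total variation of component $i$, so that $\sum_i\mu_i=2\mu$. An exact step that transfers $t$ across a gradient difference of at least $\theta$ gains at least $\theta t/2$. The sweep therefore gains at least $\theta\mu/2$. During the sweep each gradient component changes by at most $2L\mu$. Put

$$\theta'=\theta+4L\mu,\qquad I_+=\{j:1/n-\alpha_j>\mu_j\},\qquad I_-=\{k:\alpha_k>\mu_k\}.$$

The list contains no pair with $j\in I_+$, $k\in I_-$ and $g_j-g_k>\theta'$. Such a pair would pass the threshold test and would still be certifying after its own step.

Let $b$ be the least number in $[-H,H]$ such that at most $\delta n$ indices $j\in I_+$ have $g_j>b$. Either $b=-H$, or more than $\delta n$ indices in $I_+$ have $g_j\ge b$. Since the list is $\delta$–joined, in both cases at most $\delta n$ indices $k\in I_-$ have $g_k<b-\theta'$. By concavity and the equality constraint,

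$$\Delta(\alpha)\le\sum_{j:g_j>b}(g_j-b)\left(\tfrac1n-\alpha_j\right)+\sum_{k:g_k<b}(b-g_k)\alpha_k\le\theta'+2H(2\delta+2\mu).$$

Since $\theta+4H\delta=\varepsilon/2$ and $L+H\le2(1+L)$, this gives $\Delta(\alpha)-\varepsilon/2\le8(1+L)\mu$. The sweep gains at least $\varepsilon\mu/8$. So, while $\Delta-\varepsilon/2$ is positive, each sweep multiplies it by at most $1-\varepsilon/(64(1+L))$. The initial gap is at most $1$, and the bound on the number of sweeps follows.

For the last assertion draw $\lceil n/\delta^2\rceil$ independent uniform pairs. Each joins two given disjoint sets of more than $\delta n$ indices with probability at least $2\delta^2$. The list therefore fails to be $\delta$–joined with probability at most $3^ne^{-2n}<1$. ■
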